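# MARGINAL PRICES AND SCALES OF FEASIBILITY IN NON-CONVEX ECONOMIES

Claude

*Autonomous unpublished manuscript*

We ask which tangent cones can formalize the marginal rule in the second welfare theorem, when one agent satisfies an interiority condition. With $\ell$ commodities, a direction need only be feasible for more than a fraction $1-1/\ell$ of the small step sizes, measured logarithmically, and this fraction cannot be lowered. In Hausdorff locally convex spaces we characterize all the admissible cones among those which are linearly invariant and respect convex side constraints. We also determine when Bouligand's cone can be used for firms whose changes of plan can be scaled down by fixed ratios.

## 1. Introduction

In a convex economy, Pareto optima are supported by prices, under an interiority assumption if there are infinitely many commodities [Debreu (1954)]. Without convexity, one looks for a price at which each agent satisfies a first-order condition. This condition is expressed by a tangent cone, and a larger cone gives a stronger theorem. Guesnerie (1975) used the cone of interior displacements, and Khan and Vohra (1987) used Clarke's cone. Bonnisseau and Cornet (1988, Theorem 3.1) unified the two approaches. They allow any convex cone of directions which can be followed, up to a small error, with *every* small step size. Their Remark 3.4 shows that the theorem fails for Bouligand's cone, whose directions can be followed with *some* arbitrarily small step sizes.

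We determine what lies between 'every' and 'some'. The answer depends on the number $\ell$ of commodities. Call a direction tangent when the step sizes, or *scales*, at which it can be followed form a large set, for a prescribed family of large sets. Under the same interiority condition, the second welfare theorem holds as soon as any $\ell$ large sets have a common point (Theorem 2.1). In particular, a fraction of the scales greater than $1-1/\ell$ is enough, and this threshold is exact (Corollary 2.1). With two goods, marginal cost can therefore be defined as a *median* of difference quotients.

Conversely, consider on a Hausdorff locally convex space any notion of tangent cone which is linearly invariant and respects convex side constraints. If it yields the second welfare theorem, it is contained in one of the above cones (Theorem 3.1). Finally, suppose that firm $j$ can divide any change of plan by a ratio $r_j$. Bouligand's cone can be used in all such economies on $\mathbb R^\ell$ if and only if any $\ell$ or fewer of the numbers $1/\log r_j$ are linearly independent over the rationals (Theorem 3.2).

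The cone used by Bonnisseau and Cornet was studied by Ursescu (1982). Related work on intersection rules includes Martin, Gardner and Watkins (1981) and Ward (1987), and Dolecki (1982) describes tangent cones as limits along filters and grills. We know of no earlier admissible cone which depends on the dimension as ours do. Our intersection condition is borrowed from voting theory, with scales in place of voters. It says that the number of Nakamura (1979) exceeds $\ell$, and the quota $1-1/\ell$ is the one found by Greenberg (1979) for a policy space of dimension $\ell-1$.

The other main development since 1988 uses the limiting normal cone, which is not convex [Khan (1999), Mordukhovich (2000), Jofré and Rivera (2006)]. We give a non-convex form of our theorem in $\mathbb R^\ell$ (Corollary 2.2). With two goods and Lipschitzian frontiers, it strictly sharpens the limiting theorem. With three goods, no theorem can sharpen both the limiting theorem and Guesnerie's (Proposition 2.2).

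Section 2 presents the model and the sufficient condition. Section 3 contains the converse and the results on Bouligand's cone. The proofs are in section 4.

## 2. The model and a sufficient condition

The commodity space $L$ is a real topological vector space of dimension $\ell\in\{1,2,\dots,\infty\}$. Its continuous dual is $L^*$, and $\mathcal N$ is the family of open neighborhoods of $0$. There are $m$ consumers, with consumption sets $X_i$, and $n$ firms, with production sets $Y_j$. The total endowment is $\omega$. At an allocation $((x_i^*),(y_j^*))$, we write $P_i^*\subset X_i$ for the set of bundles preferred by consumer $i$.

**Definition 2.1.** An allocation with $x_i^*\in X_i$, $y_j^*\in Y_j$ and $\sum x_i^*-\sum y_j^*=\omega$ is a *weak Pareto optimum* if $\omega\notin\sum P_i^*-\sum Y_j$.

Every Pareto optimum is a weak one, and the two notions agree when $m=1$.

A cone is a set stable under multiplication by positive scalars, and $T^0=\{p\in L^*\mid p\cdot v\le0\text{ for all }v\in T\}$. Let $C\subset L$ and $x\in\operatorname{cl}C$. A vector $v$ belongs to the cone $k_C(x)$ of interior displacements if, for some $\varepsilon>0$ and $N\in\mathcal N$,

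$$x+t(v+N)\subset C\quad\text{for all }t\in(0,\varepsilon).$$

It belongs to the hypertangent cone $H_C(x)$ if, for some $\varepsilon$ and $N$, this holds with $x$ replaced by any $x'\in(x+N)\cap C$. The cone $H_C(x)$ is open and convex [Bonnisseau and Cornet (1988, Proposition 2.1)]. When it is non-empty, $C$ is *epi-Lipschitzian* at $x$.

The scales at which $v$ can be followed, with tolerance $N$, form the open set

$$S_C(x,v,N)=\{t>0\mid [x+t(v+N)]\cap C\neq\emptyset\}.$$

**Definition 2.2.** A *scale game* is a non-empty family $\mathcal W$ of non-empty subsets of $(0,\infty)$ such that

(i) if $W\in\mathcal W$, $\varepsilon>0$ and $W\cap(0,\varepsilon)\subset W'\subset(0,\infty)$, then $W'\in\mathcal W$;

(ii) if $W\in\mathcal W$ and $s>0$, then $sW\in\mathcal W$.

It is *$\ell$-linked* if every finite collection of at most $\ell$ of its members has a common point. Its tangent cone is

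$$t^{\mathcal W}_C(x)=\{v\in L\mid S_C(x,v,N)\in\mathcal W\text{ for all }N\in\mathcal N\}.$$

The smallest game, *unanimity*, consists of the sets containing an interval $(0,\varepsilon)$. It gives the cone $t_C(x)$ of Bonnisseau and Cornet, which contains Clarke's cone. The largest game consists of the sets accumulating at $0$. It gives Bouligand's cone $B_C(x)$.

For $0\le q<1$, the *quota game* consists of the sets containing an open set $W$ with

$$\liminf_{R\to\infty}\ \frac1R\int_{W\cap(e^{-R},1)}\frac{dt}{t}>q.$$

The left-hand side is the lower logarithmic density of $W$. We write $t^q_C(x)$ for the corresponding cone.

**Proposition 2.1.** *Let $\mathcal W$ be a scale game.*

(a) *The set $t_C^{\mathcal W}(x)$ is a closed cone, and $0\in t_C(x)\subset t^{\mathcal W}_C(x)\subset B_C(x)$. It does not change when $C$ is replaced by its closure.*

(b) *If $C$ is the epigraph of a Lipschitzian function $c:\mathbb R^{\ell-1}\to\mathbb R$ with $c(0)=0$, then $t^{\mathcal W}_C(0)$ is the epigraph of*

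$$c^{\mathcal W}(v)=\inf\big\{\beta\ \big|\ \{t>0\mid c(tv)<\beta t\}\in\mathcal W\big\}.$$

For (a), note that $S_C(x,sv,sN)=s^{-1}S_C(x,v,N)$, that $S_C(x,v',N')\subset S_C(x,v,N)$ when $v'+N'\subset v+N$, and that $x+t(v+N)$ is open. For (b), let $\kappa$ be a Lipschitz constant and $N$ the product of open balls of radius $\rho$. Then $S_C(0,(v,\beta),N)$ contains $\{t\mid c(tv)<(\beta+\rho)t\}$ and is contained in $\{t\mid c(tv)<(\beta+\rho+\kappa\rho)t\}$.

In the main result of this section, each agent may have a different game.

**Theorem 2.1.** *Let $((x_i^*),(y_j^*))$ be a weak Pareto optimum with $x_i^*\in\operatorname{cl}P_i^*$ for all $i$. Give each agent $h$ a scale game $\mathcal W_h$, and assume*

(S) *$\bigcap_{h\in J}W_h\neq\emptyset$ whenever $J$ is a non-empty set of at most $\ell$ agents and $W_h\in\mathcal W_h$ for $h\in J$.*

*Let $T_i\subset t^{\mathcal W_i}_{P_i^*}(x_i^*)$ and $T_j\subset t^{\mathcal W_j}_{Y_j}(y_j^*)$ be convex cones, and assume*

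(I) *for some agent $h$, with $(C,x)=(P_h^*,x_h^*)$ or $(Y_h,y_h^*)$, either $C$ is epi-Lipschitzian at $x$, or $\emptyset\ne\operatorname{int}T_h\subset k_C(x)$.*

*Then there is a non-zero $p^*\in L^*$ such that*

$$-p^*\in T_i^0\ \text{ for all }i,\qquad p^*\in T_j^0\ \text{ for all }j.\tag{1}$$

Giving unanimity to every agent yields the theorem of Bonnisseau and Cornet for weak Pareto optima. Quota games yield the following improvement.

**Corollary 2.1.** (a) *Theorem 2.1 applies with the cones $t^q$ for all agents whenever*

$$q\ \ge\ 1-\frac1{\min\{\ell,m+n\}}.$$

(b) *Let $L=\mathbb R^\ell$, $\ell\geq2$ and $0\le q<1-1/\ell$. There is an economy with a Pareto optimum at which the cones $t^q$ of all agents are convex, but no non-zero price satisfies* (1) *for them. It has one consumer, with convex monotone preferences, and $\ell$ firms, with closed production sets and free disposal.*

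**Remark 2.1.** By Proposition 2.1(b), the quota rule defines marginal cost as the $q$-quantile of the difference quotients $c(tv)/t$. Unanimity uses their upper limit, and Bouligand's cone their lower limit.

As an example, take two goods and a firm for which changing output by $z$ changes cost by

$$c(z)=z\,(2+\sin\log|z|).$$

Clarke's normal cone and the limiting normal cone both allow every relative price in $[2-\sqrt2,\,2+\sqrt2]$. The best that convex subcones of $t_C$ can give is $[1,3]$. The cone $t^{1/2}$ is a half-plane and allows only the price $2$. With the quota $1-1/\ell$, the interval is $[2-\cos(\pi/\ell),\,2+\cos(\pi/\ell)]$.

We now compare our result with the limiting theorem. For a closed set $C\subset\mathbb R^\ell$, the limiting normal cone $M_C(x)$ is the set of limits of sequences $p_\nu\in B_C(x_\nu)^0$ with $x_\nu\in C$ and $x_\nu\to x$. The limiting theorem gives a price in these cones for the closures of the agents' sets.

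**Corollary 2.2.** *Let $L=\mathbb R^\ell$. Consider a weak Pareto optimum and games as in Theorem 2.1, satisfying* (S)*, and assume that some agent's set is epi-Lipschitzian at the optimum. Put $K_i=t^{\mathcal W_i}_{P_i^*}(x_i^*)$ and $K_j=t^{\mathcal W_j}_{Y_j}(y_j^*)$. Then there is $p^*\ne0$ with $-p^*\in M_{K_i}(0)$ for all $i$ and $p^*\in M_{K_j}(0)$ for all $j$.*

**Proposition 2.2.** (a) *Let $C\subset\mathbb R^2$ be the epigraph of a Lipschitzian function vanishing at $0$. For every scale game $\mathcal W$, the cone $K=t^{\mathcal W}_C(0)$ satisfies $M_K(0)\subset M_C(0)$.*

(b) *In $\mathbb R^3$ there is a Pareto optimum at which all agents' sets are epi-Lipschitzian and have convex cones of interior displacements, but at which the firm has $k_Y(y^*)^0\cap M_Y(y^*)=\{0\}$.*

All these cones are local and linearly invariant. Hence (a) applies at the boundary points of any closed set with free disposal in $\mathbb R^2$. With two goods and Lipschitzian frontiers, Corollary 2.2 for $q=1/2$ thus implies the limiting theorem, and Remark 2.1 shows that it is strictly stronger. By (b), with three goods there may be no price satisfying both Guesnerie's rule and the limiting rule, although each rule is satisfied by some price.

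## 3. The converse and the case of Bouligand's cone

We now consider notions of tangency that are not assumed to come from a game.

**Definition 3.1.** A *tangent rule* on $L$ assigns a cone $\tau_C(x)$ to every closed set $C$ and every $x\in C$, in such a way that

(a) $\tau_L(0)=L$;

(b) $\tau_{AC+b}(Ax+b)=A\tau_C(x)$ for every $b\in L$ and every linear homeomorphism $A$ of $L$;

(c) if $v\in\tau_C(x)$, and $D$ is a closed convex set with $0\in D$ and $v\in\operatorname{int}D$, then $v\in\tau_{C\cap(x+D)}(x)$.

The rule is *admissible* if the second welfare theorem holds for it, in the following sense. Take any economy on $L$ and any weak Pareto optimum at which $x_i^*\in\operatorname{cl}P_i^*$ for all $i$ and some agent's set is epi-Lipschitzian. Then, for all convex cones $T_i\subset\tau_{\operatorname{cl}P_i^*}(x_i^*)$ and $T_j\subset\tau_{\operatorname{cl}Y_j}(y_j^*)$, some non-zero $p^*\in L^*$ satisfies (1).

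Condition (b) says that the rule does not depend on how commodities are measured or bundled. Condition (c) says that a convex side constraint which leaves room for a direction does not remove it. Clarke's cone, $H_C$, $k_C$ and all the cones $t^{\mathcal W}_C$ are tangent rules. For a convex-valued rule, admissibility means that its polar is a valid formalization of the marginal rule.

**Theorem 3.1.** *Let $L$ be a Hausdorff locally convex space of dimension $\ell$. A tangent rule $\tau$ on $L$ is admissible if and only if there is an $\ell$-linked scale game $\mathcal W$ such that $\tau_C(x)\subset t^{\mathcal W}_C(x)$ for every closed $C$ and every $x\in C$.*

**Remark 3.1.** The class of admissible rules changes with every additional good. By Corollary 2.1, the rule $t^{1-1/\ell}$ is admissible in $\mathbb R^\ell$ but not in $\mathbb R^{\ell+1}$.

For $\ell\ge2$, there is no largest admissible rule on $\mathbb R^\ell$. Let $W$ be the set of $t$ for which $-\log t$ lies in some interval $[(4\nu)^2,(4\nu+1)^2]$, $\nu=0,1,\dots$. Define $W'$ likewise with the intervals $[(4\nu+2)^2,(4\nu+3)^2]$. Each of these sets generates an $\infty$-linked game, because its intervals become arbitrarily long. By Lemma 4.2 below, no admissible rule contains both of the resulting rules.

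Bouligand's game is not $2$-linked. His cone can nevertheless be used for particular technologies. For $r>1$, say that $Y$ is *$r$-divisible* at $y\in Y$ if

$$y+r^{-1}(Y-y)\subset Y.$$

A convex set is $r$-divisible for every $r$. If $Y$ is $r$-divisible at $y$, then $B_Y(y)$ is the closed cone generated by $Y-y$. Its polar is therefore the set of prices at which $y$ maximizes profit on the whole of $Y$.

**Theorem 3.2.** *Let $r_1,\dots,r_n>1$, and consider the condition*

(R) *for every set $J$ of at most $\ell$ firms, the numbers $1/\log r_j$, $j\in J$, are linearly independent over $\mathbb Q$.*

(a) *Assume* (R)*. Consider a weak Pareto optimum with $x_i^*\in\operatorname{cl}P_i^*$ for all $i$, at which each $Y_j$ is $r_j$-divisible. If $T_i\subset t_{P_i^*}(x_i^*)$ and $T_j\subset B_{Y_j}(y_j^*)$ are convex cones and* (I) *holds, then some non-zero $p^*\in L^*$ satisfies* (1).

(b) *Assume that $L=\mathbb R^\ell$ and that* (R) *fails. There is an economy with one consumer, with convex monotone preferences, and $n$ firms, with closed production sets and free disposal, which has the following property. At some Pareto optimum, each $Y_j$ is $r_j$-divisible and all agents' Bouligand cones are convex, but no non-zero price satisfies* (1) *for these cones.*

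Condition (R) holds for almost every $(r_1,\dots,r_n)$. Among divisible technologies, the failure observed by Bonnisseau and Cornet thus requires a resonance between the ratios. With two goods, it can occur between a firm which divides by $2$ and one which divides by $4$, but not if the second divides by $3$. With three goods, we meet a classical question of number theory.

**Corollary 3.1.** *Consider finite families of rational ratios $r_j>1$ such that $\log r_i/\log r_j$ is irrational for $i\ne j$. For $\ell=2$, all of them satisfy* (R)*. For $\ell=3$, all of them satisfy* (R) *if and only if there is no rational $\alpha>1$ and irrational $\theta>0$ for which $\alpha^\theta$ and $\alpha^{1/\theta}$ are both rational.*

The last statement is the case $(1,\theta)$, $(\log\alpha,\theta^{-1}\log\alpha)$ of the four exponentials conjecture [see Waldschmidt (2000)], restricted to rational values. We prove only the equivalence.

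## 4. Proofs

We index the agents by $h=1,\dots,m+n$. We put $(C_h,z_h)=(P_h^*,x_h^*)$ for a consumer and $(C_h,z_h)=(-Y_h,-y_h^*)$ for a firm, and we change the sign of the firms' cones accordingly. Weak Pareto optimality then reads $\sum z_h\notin\sum C_h$, and (1) reads $p^*\cdot v\ge0$ for all $v\in T_h$ and all $h$. Any agent may be numbered $1$. We write $K_h=t_{C_h}^{\mathcal W_h}(z_h)$.

The first lemma adapts Lemma 4.1 of Bonnisseau and Cornet. The new point is that an improving trade never needs more than $\ell$ of the cones $K_h$.

**Lemma 4.1.** *If $z_h\in\operatorname{cl}C_h$ for all $h$, $\sum z_h\notin\sum C_h$, and* (S) *holds, then*

$$\text{(a)}\quad 0\notin k_{C_1}(z_1)+\sum_{h\ge2}K_h,\qquad\qquad\text{(b)}\quad 0\notin H_{C_1}(z_1)+\sum_{h\ge1}K_h.$$

*Proof.* Let $I$ be the range of summation. Suppose that $0=g+\sum_{h\in I}v_h$, with $v_h\in K_h$ and with $g\in k_{C_1}(z_1)$ in case (a), $g\in H_{C_1}(z_1)$ in case (b).

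By Carathéodory's theorem for cones, $\sum v_h$ is a non-negative combination of a linearly independent subfamily of the $v_h$. Each $K_h$ is a cone containing $0$. We may therefore assume that $J=\{h\in I\mid v_h\ne0\}$ has at most $\ell$ elements.

Let $\varepsilon<1$ and $N_0$ be as in the definition of the cone containing $g$. Choose a balanced $N\in\mathcal N$ such that the sum of $m+n+1$ copies of $N$ lies in $N_0$. In case (b), decrease $\varepsilon$ so that $tv_1\in N$ for $0<t<\varepsilon$.

For $h\in J$, the set $S_{C_h}(z_h,v_h,N)\cap(0,\varepsilon)$ belongs to $\mathcal W_h$. For $h\in I\setminus J$, it equals $(0,\varepsilon)$. By (S), all these sets contain a common $t$. Choose

$$z_h'=z_h+t(v_h+u_h)\in C_h,\qquad u_h\in N\quad(h\in I).$$

In case (a), put $z_1'=z_1$. In case (b), note that $z_1'\in(z_1+N_0)\cap C_1$. In both cases,

$$z_1'':=z_1'-\sum_{h\in I}(z_h'-z_h)=z_1'+t\Big(g-\sum_{h\in I}u_h\Big)\in z_1'+t(g+N_0)\subset C_1.$$

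Since $z_1''+\sum_{h\ge2}z_h'=\sum_h z_h$, we have a contradiction. ∎

*Proof of Theorem 2.1.* Let agent $1$ satisfy (I). If $C_1$ is epi-Lipschitzian at $z_1$, put $G=H_{C_1}(z_1)$ and $I=\{1,\dots,m+n\}$. Otherwise put $G=\operatorname{int}T_1$ and $I=\{2,\dots,m+n\}$.

By Lemma 4.1, the non-empty open convex cone $G+\sum_{h\in I}(T_h\cup\{0\})$ does not contain $0$. By the Hahn–Banach theorem, some non-zero $p^*\in L^*$ is non-negative on it. Since the summands are cones, $p^*$ is non-negative on $G$ and on each $T_h$, $h\in I$. In the second case $T_1\subset\operatorname{cl}G$, so $p^*$ is also non-negative on $T_1$. ∎

Our counterexamples use a cycle of firms. Each firm turns one good into the next at a small gain, but only in lots of certain sizes.

**Lemma 4.2.** *Let $L=\mathbb R^\ell$, $2\le d\le\ell$ and $\gamma>0$. Let $W_1,\dots,W_d$ be closed subsets of $(0,\infty)$ such that no choice of $s_j\in W_j$ satisfies $|\log s_i-\log s_j|\le\gamma$ for all $i,j$. Take $\delta>0$ with $d\log(1+\delta)\le\gamma$. With $(e_j)$ the standard basis and indices taken modulo $d$, put*

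$$w_j=(1+\delta)e_j-e_{j+1},\qquad Y_j=(W_j\cup\{0\})\,w_j-\mathbb R^\ell_+.$$

*Let there be one consumer, with consumption set $\mathbb R^\ell_+$ and utility $\min\{x^1,\dots,x^d\}$, and let $\omega=(1,\dots,1)$. Then:*

(a) *the sets $Y_j$ are closed, and $x^*=\omega$, $y_j^*=0$ is a Pareto optimum;*

(b) *if $W_j$ belongs to a scale game $\mathcal W$, then $t^{\mathcal W}_{Y_j}(0)=\mathbb R_+w_j-\mathbb R^\ell_+$;*

(c) *no non-zero $p$ is non-negative on $t_{P^*}(x^*)$ and satisfies $p\cdot w_j\le0$ for all $j$.*

*Proof.* If $s_\nu w_j-b_\nu$ converges, with $s_\nu\geq0$ and $b_\nu\ge0$, then coordinate $j+1$ shows that $(s_\nu)$ is bounded. Hence $Y_j$ is closed.

An improvement requires $s_j\in W_j\cup\{0\}$ with $(1+\delta)s_i>s_{i-1}$ for all $i\le d$. Then every $s_i$ is positive, and going round the cycle gives $s_j\le(1+\delta)^ds_i$ for all $i,j$. This is excluded by hypothesis, which proves (a).

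The closed cone $\mathbb R_+w_j-\mathbb R^\ell_+$ contains $Y_j$, and hence $t^{\mathcal W}_{Y_j}(0)$. Conversely, for $b\geq0$ we have $t(sw_j-b)\in Y_j$ whenever $s=0$ or $ts\in W_j$. This proves (b).

Finally, $\sum w_j=\delta(e_1+\dots+e_d)$ is interior to $t_{P^*}(x^*)=\{v\mid v^1,\dots,v^d\ge0\}$. A non-zero $p$ which is non-negative on this cone has $p\cdot\sum w_j>0$. This proves (c). ∎

In this economy $P^*$ is convex with non-empty interior. It is therefore epi-Lipschitzian, and every scale game gives the consumer the cone $t_{P^*}(x^*)$.

*Proof of Corollary 2.1.* (a) Take $d\le\min\{\ell,m+n\}$ open sets of lower logarithmic density greater than $q$. Their complements have upper densities less than $1-q\le1/d$, so they cannot cover $(0,1)$. Thus (S) holds.

(b) Choose $\gamma>0$ with $1-(1+4\gamma)/\ell>q$. For $j=1,\dots,\ell$, let

$$W_j=\{s>0\mid\log s\notin(j-2\gamma,\ j+1+2\gamma)+\ell\,\mathbb Z\}.$$

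The interior of $W_j$ has density $1-(1+4\gamma)/\ell$, so $W_j$ belongs to the quota game. For any $s_1>0$, there is a $j$ with $\log s_1\in[j,j+1]+\ell\mathbb Z$, and then no $s_j\in W_j$ satisfies $|\log s_j-\log s_1|\le\gamma$. Apply Lemma 4.2 with $d=\ell$. ∎

*Proof of Corollary 2.2.* We use the extremal principle [Mordukhovich (2006, Theorem 2.8)]. It states that if closed sets $\Omega,\Omega'$ in a Euclidean space contain $0$, and $(\Omega+a_\nu)\cap\Omega'=\emptyset$ for some sequence $a_\nu\to0$, then $M_\Omega(0)\cap-M_{\Omega'}(0)\ne\{0\}$.

Take $\Omega=\prod K_h$, $\Omega'=\{(v_h)\mid\sum v_h=0\}$ and $a_\nu=(g/\nu,0,\dots,0)$, with $g\in H_{C_1}(z_1)$. Lemma 4.1(b) gives the hypothesis. The normals to $\Omega'$ have the form $(p,\dots,p)$, and $M_\Omega(0)=\prod M_{K_h}(0)$. Hence some $p^*\neq0$ satisfies $-p^*\in M_{K_h}(0)$ for all $h$. ∎

*Proof of Proposition 2.2.* For a Lipschitzian function $c$ with $c(0)=0$, the cone $M_{\operatorname{epi}c}(0)$ is generated by the vectors $(\xi,-1)$ with $\xi\in\partial c(0)$. Here $\partial c(0)$ is the closed set of limits of Fréchet subgradients at points tending to $0$ [Rockafellar and Wets (1998, chs. 8 and 9)].

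(a) Put $b=c^{\mathcal W}(1)$ and $a=-c^{\mathcal W}(-1)$. By Proposition 2.1(b), we must show that $\partial c(0)$ contains $a$, $b$ and every $\xi$ with $a<\xi<b$.

The number $b$ lies between the lower and upper limits $\beta_-$ and $\beta_+$ of $c(t)/t$ as $t\downarrow0$. If $\beta_-<\xi<\beta_+$, then $c(z)-\xi z$ takes both signs at arbitrarily small $z>0$. It therefore has local minima tending to $0$, and $\xi\in\partial c(0)$. By closedness, $b\in\partial c(0)$ when $\beta_-<\beta_+$.

If $\beta_-=\beta_+=b$, fix $\eta>0$. For small $t$, the function $c(z)-bz+\eta(z-t)^2/t$ is $o(t)$ at $z=t$ and $\eta t+o(t)$ at $z=0$ and $z=2t$. It has a minimum in $(0,2t)$, where $c$ has a Fréchet subgradient within $2\eta$ of $b$. So $b\in\partial c(0)$ again. By symmetry, $a\in\partial c(0)$.

If $a<\xi<b$, then $c(z)-\xi z$ vanishes at $0$ and is positive at points arbitrarily close to $0$ on both sides. It has local minima tending to $0$, so $\xi\in\partial c(0)$.

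(b) For $z\in\mathbb R^2$ with polar coordinates $(\rho,\varphi)$, put $\psi=\varphi-\log\rho$ and $c(z)=-\rho|\sin\psi|$, with $c(0)=0$. This function is Lipschitzian. Let

$$Y=\{(z,-\beta)\mid\beta\ge c(z)\},\qquad P^*=\{(z,\beta)\mid\beta>|z|\},\qquad\omega=x^*=y^*=0.$$

Since $-c(z)\le|z|$, the allocation is a Pareto optimum. Since $\limsup_{t\downarrow0}c(tv)/t=0$ for all $v$, the cone $k_Y(0)$ is an open half-space whose polar is generated by $(0,0,1)$. It remains to show that $0\notin\partial c(0)$.

Where $\sin\psi\neq0$, we have $|\nabla c|^2=(\cos\psi-\sin\psi)^2+\cos^2\psi\ge1/3$. Where $z\neq0$ and $\sin\psi=0$, the function $c$ is minus the absolute value of a smooth function with non-zero gradient, so it has no Fréchet subgradient. It has none at $0$ either, because $\liminf_{t\downarrow0}c(tv)/t=-1$ for every unit vector $v$. ∎

*Proof of Theorem 3.1.* Sufficiency follows from Theorem 2.1 and Proposition 2.1(a).

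Conversely, let $\tau$ be admissible. Let $\mathcal W$ consist of the subsets of $(0,\infty)$ which contain a set

$$(0,\varepsilon)\cap S_C(x,v,N),\qquad\text{with }\varepsilon>0,\ N\in\mathcal N,\ C\text{ closed},\ x\in C,\ v\in\tau_C(x).$$

This family is non-empty and satisfies (i) of Definition 2.2. It satisfies (ii) because $\tau_C(x)$ is a cone. By construction, every $v\in\tau_C(x)$ has all its sets $S_C(x,v,N)$ in $\mathcal W$. It remains to show that any $d\le\ell$ members have a common point, for $d$ finite. The case $d=1$ shows that the members are non-empty.

Suppose not. After translations, there are closed sets $C_j\ni0$, vectors $v_j\in\tau_{C_j}(0)$, neighborhoods $N_j\in\mathcal N$ and $\varepsilon>0$ such that

$$(0,\varepsilon)\cap\bigcap_{j=1}^dS_{C_j}(0,v_j,N_j)=\emptyset.\tag{2}$$

An index with $v_j=0$ contributes the set $(0,\infty)$. We may drop such indices and assume that all $v_j\ne0$, with $1\le d\le\ell$. We shall turn the sets $C_j$ into a cycle of firms.

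*Step 1: the constants.* Choose $\eta\in(0,1)$ and $U\in\mathcal N$ such that

$$s(v_j+U)\subset v_j+N_j\quad\text{for all }s\in[1-\eta,1]\text{ and all }j.\tag{3}$$

Put $\delta=\eta/(2d)$. Choose linearly independent $e_1,\dots,e_d\in L$, and $f_1,\dots,f_d\in L^*$ biorthogonal to them. Put $w_j=(1+\delta)e_j-e_{j+1}$, with indices modulo $d$. By local convexity, there is a continuous seminorm $\|\cdot\|$ such that

$$\{u\mid\|u\|\le1\}\subset U,\qquad|f_i\cdot u|\le(\delta/d)\|u\|\quad\text{for all }u\text{ and }i.$$

*Step 2: the economy.* Since $v_j$ and $w_j$ are non-zero, there is $g_j\in L^*$ with $g_j\cdot v_j=1$ and $g_j\cdot w_j\ne0$. The map

$$A_jz=z+(g_j\cdot z)(w_j-v_j)$$

sends $v_j$ to $w_j$. It is a linear homeomorphism, with inverse $z\mapsto z-\dfrac{g_j\cdot z}{g_j\cdot w_j}(w_j-v_j)$. The set

$$D_j=\big\{z\ \big|\ \|z-(g_j\cdot z)v_j\|\le g_j\cdot z\le\varepsilon/2\big\}$$

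is closed and convex, contains $0$, and has $(\varepsilon/4)v_j$ in its interior. Let firm $j$ have the production set $Y_j=A_j(C_j\cap D_j)$. By Definition 3.1(b) and (c), the cone $\tau_{Y_j}(0)$ contains the ray $T_j=\{sw_j\mid s>0\}$.

Let there be one consumer, with consumption set $L$ and utility $\min_if_i\cdot x$, and let $\omega=0$. At $x^*=0$ the preferred set is the open convex cone

$$Q=\{x\mid f_i\cdot x>0\text{ for all }i\},$$

which is epi-Lipschitzian at $0\in\operatorname{cl}Q$. By Definition 3.1(a) and (c), $Q\subset\tau_{\operatorname{cl}Q}(0)$.

*Step 3: the zero allocation is a Pareto optimum.* Suppose that $\sum A_jz_j\in Q$, with $z_j\in C_j\cap D_j$. Put $s_j=g_j\cdot z_j$, $u_j=z_j-s_jv_j$ and $\bar s=\max_js_j$. Then $A_jz_j=s_jw_j+u_j$ and $\|u_j\|\le s_j\le\varepsilon/2$. For every $i$,

$$0<(1+\delta)s_i-s_{i-1}+\sum_jf_i\cdot u_j\le s_i-s_{i-1}+2\delta\bar s.$$

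Hence $\bar s>0$. Going round the cycle from an index where the maximum is attained, we find $s_j\ge(1-2d\delta)\bar s=(1-\eta)\bar s$ for every $j$. As $u_j/s_j\in U$, inclusion (3) gives

$$z_j=\bar s\,\frac{s_j}{\bar s}\Big(v_j+\frac{u_j}{s_j}\Big)\in\bar s\,(v_j+N_j).$$

So $\bar s$ belongs to the set in (2), which is impossible.

*Step 4: there is no price.* By admissibility, some non-zero $p^*$ is non-negative on $Q$ and satisfies $p^*\cdot w_j\le0$ for all $j$. Since $Q$ is open, $p^*$ is positive on $Q$. But $\sum w_j=\delta\sum e_j\in Q$, a contradiction. ∎

*Proof of Theorem 3.2.* (a) Give unanimity to the consumers. Give firm $j$ the game $\mathcal W_j$ of the sets which contain

$$\{t\in(0,\varepsilon)\mid\log t\in E+\mathbb Z\log r_j\}$$

for some $\varepsilon>0$ and some non-empty open interval $E$. If $v\in B_{Y_j}(y_j^*)$ and $N\in\mathcal N$, the set $S=S_{Y_j}(y_j^*,v,N)$ is open and non-empty. Divisibility gives $r_j^{-1}S\subset S$, so $S\in\mathcal W_j$. Thus $B_{Y_j}(y_j^*)=t^{\mathcal W_j}_{Y_j}(y_j^*)$.

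Let $J$ be a set of at most $\ell$ firms. By (R) and Kronecker's theorem [Hardy and Wright (1979, Theorem 444)], the points $(\log t/\log r_j)_{j\in J}$, $0<t<\varepsilon$, are dense in the torus $(\mathbb R/\mathbb Z)^J$ for every $\varepsilon>0$. Hence (S) holds, and Theorem 2.1 applies.

(b) After renumbering, $\sum_{j\le d}a_j/\log r_j=0$, where $2\le d\le\ell$ and the $a_j$ are integers, not all zero. Choose real $\theta_j$ with $\sum a_j\theta_j/\log r_j=1/2$. Choose $\gamma>0$ with $\gamma\sum|a_j|/\log r_j<1/2$. Put $W_j=\{e^{\theta_j}r_j^{\nu}\mid\nu\in\mathbb Z\}$. For any $s_j\in W_j$,

$$\sum_{j\le d}a_j\frac{\log s_j-\log s_1}{\log r_j}=\sum_{j\le d}a_j\frac{\log s_j}{\log r_j}\in\frac12+\mathbb Z.$$

So $|\log s_j-\log s_1|>\gamma$ for some $j$, and Lemma 4.2 applies. Its production sets are $r_j$-divisible at $0$, and each $W_j$ belongs to Bouligand's game. Give the remaining firms the production set $-\mathbb R^\ell_+$, which affects neither optimality nor the absence of a price. ∎

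*Proof of Corollary 3.1.* The case $\ell=2$ is immediate. Let $\ell=3$.

If $\alpha$ and $\theta$ exist, the ratios $r_1=\alpha^{1+\theta}$, $r_2=\alpha^{1+1/\theta}$ and $r_3=\alpha$ are rational. The quotients of their logarithms are irrational, and

$$\frac1{\log r_1}+\frac1{\log r_2}=\frac1{\log r_3}.\tag{4}$$

Thus (R) fails.

Conversely, suppose that (R) fails for a family as in the statement. The relation involves three ratios, with non-zero coefficients which are not all of the same sign. After renumbering, it reads

$$\frac{a_1}{\log r_1}+\frac{a_2}{\log r_2}=\frac{a_3}{\log r_3}$$

with positive integers $a_j$. Raising $r_j$ to the power $a_1a_2a_3/a_j$, we may assume (4). Put $\alpha=r_3$ and $\theta=\log r_1/\log r_3-1$. Then $\theta$ is positive and irrational, and (4) gives $\alpha^\theta=r_1/r_3$ and $\alpha^{1/\theta}=r_2/r_3$. Both numbers are rational. ∎
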